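# TRUNCATION AND POLYHEDRICITY IN THE PARABOLIC ENERGY SPACE IN UP TO THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parabolic energy space $W=L^2(0,T;V)\cap H^1(0,T;V^*)$ is not closed under taking positive parts, so the classical proofs of polyhedricity do not apply to it. We show that every convex subset of $W$ defined by pointwise bounds is nevertheless polyhedric, and even $n$-polyhedric for all $n$. Here $V$ is an $H^1$-space with Dirichlet, Neumann, or regular mixed boundary conditions on a bounded Lipschitz domain of dimension $d\le 3$. The bounds may be two-sided, time-dependent, thin, and arbitrarily irregular. The key is a parabolic counterpart of Hedberg's approximation theorem: every $z\in W$ is a strong limit of functions that lie between $0$ and $z$ and vanish where $|z|$ is small. In the same setting, we deduce that the linearization of an obstacle-type evolution variational inequality holds on the entire critical cone, and that coercive variational inequalities in $W$ with pointwise bounds have directionally differentiable solution maps. For Dirichlet conditions, we also obtain spectral synthesis and a Brezis–Browder theorem in $W$.

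**Key words.** Polyhedricity, Evolution variational inequality, Parabolic obstacle problem, Truncation, Spectral synthesis, Parabolic capacity, Sensitivity analysis

**AMS subject classifications.** 31C15 35K85 46E35 49J40 49K40

## 1. Introduction.

We study the variational geometry of constraint sets such as
$$
\mathcal K=\{v\in W\mid \psi_1\le v\le\psi_2\},\qquad W:=L^2(0,T;V)\cap H^1(0,T;V^*).
$$
The assumptions on $V\subset H^1(\Omega)$, which include $d\le3$, are given in Section 2. For $y\in\mathcal K$, let $T^{rad}_{\mathcal K}(y):=\mathbb R^+(\mathcal K-y)$, and let $T^{tan}_{\mathcal K}(y)$ be its closure in $W$. We prove that
$$
T^{tan}_{\mathcal K}(y)\cap\nu_1^\perp\cap\dots\cap\nu_n^\perp=\operatorname{cl}_W\big(T^{rad}_{\mathcal K}(y)\cap\nu_1^\perp\cap\dots\cap\nu_n^\perp\big) \tag{P}
$$
for all $\nu_1,\dots,\nu_n\in W^*$ (Theorem 5.1). For $n=1$, this is the polyhedricity of $\mathcal K$.

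Since the work of Mignot [13] and Haraux [10], polyhedricity has been the basis of the sensitivity analysis of elliptic obstacle problems. It also underlies strong stationarity and no-gap second-order conditions [3]. The standard proofs apply pointwise minima and maxima to approximating sequences, and thus require a lattice; see the survey [17], where $n$-polyhedricity is introduced. The space $W$ is not a lattice [16].

The parabolic literature has therefore worked around (P). Jarušek, Krbec, Rao and Sokołowski [11] treat boundary constraints in a lattice with half a time derivative. Christof [8] shows that this approach fails for distributed obstacles, and proves directional differentiability by a monotonicity argument. His linearized inequality is established for test functions in the right-hand side of (P). Its validity on the critical cone is conditional on the polyhedricity of $\mathcal K$ in $W$ [8, Remark 4.2(v)], and his pointwise stationarity system is accordingly formulated in a smaller lattice. Blomeyer and Christof [2] recently obtained directional differentiability for bilateral problems with $d\le3$ by a fixed-point method. A notion of temporal polyhedricity for scalar rate-independent problems appears in [6]. To our knowledge, (P) has been open even for the cone of non-negative functions in $W$.

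We prove (P) by constructing a nonlocal substitute for truncation (Theorem 4.1). Its model is Hedberg's approximation theorem for higher-order Sobolev spaces [1, Section 3.4]. The obstruction in $W$ is of a different kind: local spatial averages of a function in $W$ are $H^1$ in time, and pointwise truncation destroys this property. We first truncate by solving an elliptic double obstacle problem at each time. This preserves time regularity but creates jumps along the free boundary. We then cut out the jumps and deposit the removed mass in nearby regions where the function is almost constant.

The paper is organized as follows.

Section 2 fixes the setting and collects standard tools.

Section 3 shows by an example that the lattice argument cannot be repaired by passing to majorants.

Section 4 contains the truncation theorem and its proof.

Section 5 derives (P) and its consequences.

Section 6 lists open questions.

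## 2. Setting and Preliminaries.

**ASSUMPTION 2.1** (Standing Assumptions).

(i) $T>0$, $d\in\{1,2,3\}$, and $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain.

(ii) $\Gamma\subset\partial\Omega$ is closed, $V:=\{v\in H^1(\Omega)\mid v=0\text{ on }\Gamma\}$, and the pivot space is $L^2(\Omega)$.

(iii) Every point of $\partial\Omega$ has an open neighborhood $N$ and a bi-Lipschitz map $\Psi$ from $N$ onto $(-1,1)^d$ such that $|\det\nabla\Psi|$ is constant on $\Omega\cap N$, the set $\Psi(\Omega\cap N)$ equals $\{x\in(-1,1)^d\mid x_1,\dots,x_k>0\}$ for some $k$, and $\Psi(\Gamma\cap N)$ is a possibly empty union of its faces $\{x_j=0\}$, $j\le k$.

Condition (iii) always holds for $V=H^1(\Omega)$ and $V=H_0^1(\Omega)$, by flattening Lipschitz graphs. Charts with $k\geq2$ cover regular mixed boundary conditions. We write
$$
v\preceq z\quad:\Longleftrightarrow\quad vz\ge0\ \text{ and }\ |v|\le|z|\ \text{ a.e.}
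$$

**DEFINITION 2.2.** A non-empty, closed, convex set $\mathcal K\subset W$ is a *set with pointwise bounds* if it contains every $v\in W$ that satisfies $\min(v_1,v_2)\le v\le\max(v_1,v_2)$ a.e. for some $v_1,v_2\in\mathcal K$.

**EXAMPLE 2.3.** Almost everywhere inequalities between elements of $W$ pass to all time slices and to traces. Definition 2.2 therefore covers measurable upper and lower bounds in the cylinder, on its lateral boundary, and at individual times. It also covers the sets $\{v\in W\mid v(t)\in K\text{ a.e.}\}$ of [8], where $K\subset V$ is closed, convex, and stable under minima and under the addition of non-negative functions.

The next lemma goes back to Pierre [14]. It also holds, with the same proof, for the $H^1$-spaces of $\mathbb R^d$ and of a torus.

**LEMMA 2.4.** *For every $r\in W$, there is $e\in W$ with $e\ge|r|$ and $\|e\|_W\le C\|r\|_W$.*

*Proof.* Let $A:V\to V^*$ be the Riesz map, and solve $u_n'+Au_n=n(r-u_n)^+$ with $u_n(0)=r(0)^+$. Then $u_n\ge0$, and testing with $u_n-r$ gives
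$$
\|u_n\|_{L^2(V)}+\|u_n(T)\|_{L^2}+\sqrt n\,\|(r-u_n)^+\|_{L^2(L^2)}\le C\|r\|_W .
$$
Let $-e_n'+Ae_n=2Au_n$ and $e_n(T)=u_n(T)$. Then $\|e_n\|_W\le C\|r\|_W$. Since $(-\partial_t+A)(e_n-u_n)=u_n'+Au_n\ge0$, we have $e_n\ge u_n$. A weak limit of $\{e_n\}$ thus dominates $r^+$. Repeat the argument for $-r$ and add. $\square$

For $X=(t,x)$, we put $Q_\ell(X):=(t-\ell^2,t+\ell^2)\times B_\ell(x)$. These cylinders are the balls of the parabolic metric. We denote averages by $\langle\cdot\rangle_Q$, and the uncentered parabolic and spatial maximal operators by $M$ and $M_x$. If $\partial_tf=\operatorname{div}g$ and $|\nabla f|+|g|\le G$ in $Q=Q_\ell(X)$, the parabolic Poincaré inequality states that
$$
\big\langle|f-\langle f\rangle_Q|^p\big\rangle_Q\le C\ell^p\langle G^p\rangle_Q,\qquad 1\le p<\infty. \tag{2.1}
$$
It holds on cylinders of any fixed shape. If the hypotheses hold in $Q_{3\ell}(X)$, telescoping (2.1) over shrinking cylinders yields
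$$
|f-\langle f\rangle_Q|\le C\ell\,MG\quad\text{a.e. in }Q. \tag{2.2}
$$

We use the $W^{2,p}$-regularity theory and the comparison principle for elliptic obstacle problems [15], as well as Caffarelli's nondegeneracy lemma [7]: if $\alpha\ge0$ is continuous near $\overline{B_r(x)}$, $\Delta\alpha\ge c>0$ in $\{\alpha>0\}$, and $x\in\overline{\{\alpha>0\}}$, then
$$
\max_{\overline{B_r(x)}}\alpha\ge \frac{cr^2}{2d}. \tag{2.3}
$$

## 3. A Counterexample.

One might hope to replace $z^+$ by a majorant from Lemma 2.4. To preserve complementarity, the majorant would have to vanish where $z$ does. The following variant of the example in [16] shows that this cannot be arranged.

**PROPOSITION 3.1.** *Let $V=H_0^1(0,\pi)$ and $T=1$. There is $z\in W$ such that no $v\in W$ satisfies both $v\ge z^+$ and $v=0$ a.e. in $\{z=0\}$.*

*Proof.* Take $0\le\theta\in C_c^\infty(1,2)$ with $\theta(3/2)=1$, and set
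$$
z(t,x):=\sum_{k\ge1}2^{-k}\theta(4^kt)\sin(2^kx).
$$
The $k$-th term has $W$-norm at most $C2^{-k}$, so $z\in W$. Suppose that $v$ exists. Then $\mu(t):=\int_0^\pi v(t,x)\sin x\,dx$ belongs to $H^1(0,1)$, with $\mu(4^{-k})=0$ and $\mu(\frac32 4^{-k})\ge c2^{-k}$. Hence $\int|\mu'|^2\ge 2c^2$ on each of the disjoint intervals $(4^{-k},\frac32 4^{-k})$, which is impossible. $\square$

A truncation in $W$ must therefore respect cancellations of mass between the positive and negative parts of $z$.

## 4. Truncation in the Energy Space.

**THEOREM 4.1** (Truncation). *Let Assumption 2.1 hold, and let $z,e\in W$ with $e\ge0$. Then $z$ belongs to the $W$-closure of the convex set*
$$
\mathcal S(z,e):=\big\{v\in W\;\big|\; v\preceq z,\ \ v=0\text{ a.e. in }\{|z|\le\varepsilon e\}\text{ for some }\varepsilon>0\big\}.
$$

**REMARK 4.2.**

(i) In $H^1(\Omega)$, one would simply take $\operatorname{sgn}(z)(|z|-\varepsilon e)^+$.

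(ii) The freedom in the choice of $e$ is essential. Suppose that $\|z-z_k\|_W\le2^{-k}$ for all $k$. By Lemma 2.4, there is $e\in W$ with $e\ge\sum_kk|z-z_k|$. On $\{|z|>\varepsilon e\}$, we then have $|z-z_k|\le|z|/2$ for $k\ge2/\varepsilon$. Consequently,
$$
v\in\mathcal S(z,e)\quad\Longrightarrow\quad v\preceq2z_k\ \text{ for all large }k. \tag{4.1}
$$

The main work takes place in $\mathbb W:=L^2(\mathbb R;H^1(\mathbb R^d))\cap H^1(\mathbb R;H^{-1}(\mathbb R^d))$.

**PROPOSITION 4.3.** *Let $d\le3$, and let $z,e\in\mathbb W$ be compactly supported with $e\ge0$. There is a bounded family $\{v_\varepsilon\}_{0<\varepsilon\le1}\subset\mathbb W$ such that $v_\varepsilon\rightharpoonup z$ as $\varepsilon\searrow0$ and*
$$
-C_d(-z-\varepsilon e)^+\le v_\varepsilon\le C_d(z-\varepsilon e)^+, \tag{4.2}
$$
*where $C_d\geq1$ depends only on $d$.*

Let $z$ and $e$ be supported in $(-L,L)\times B_L$, and put $D:=B_{L+2}$. After multiplying both by the same constant, we may assume that their norms are as small as we wish, depending on $d$ and $L$. The symbol $\lesssim$ hides constants that depend only on $d$ and $L$. We construct $v=v_\varepsilon$ with (4.2) and
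$$
\|v\|_{\mathbb W}\lesssim1,\qquad\Big|\iint(v-z)\xi\Big|\lesssim\varepsilon^{2/3}\|\xi\|_{C^2}\quad\forall\xi\in C_c^\infty(\mathbb R\times D). \tag{4.3}
$$
This proves the proposition. Both (4.2) and (4.3) are preserved when $z,e$ converge strongly and $v$ converges weakly. We may therefore assume that $z,e\in C_c^\infty$, and we fix $\varepsilon$.

Define $Z(t),P(t)\in H_0^1(D)$ by $\Delta Z=z$ and $-\Delta P=e$. Since $d\le3$, we have $\|P(t)\|_{L^\infty}\lesssim\|e(t)\|_{L^2}$, so we may assume $0\le P\le1$. Put
$$
\psi_\pm:=Z\pm\varepsilon(1+P),\qquad f_\pm:=\pm\Delta\psi_\pm=\pm z-\varepsilon e.
$$
Let $U(t)\in H_0^1(D)$ minimize the Dirichlet energy subject to $\psi_-(t)\le U(t)\le\psi_+(t)$. Then $U(t)\in W^{2,p}(D)$ for all $p<\infty$, and $U$ is continuous by comparison. The function $w:=\Delta U$ is non-negative on $\Lambda_+:=\{U=\psi_+\}$, non-positive on $\Lambda_-:=\{U=\psi_-\}$, and zero elsewhere. Hence
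$$
w=(f_+)^+\mathbb 1_{\Lambda_+}-(f_-)^+\mathbb 1_{\Lambda_-},\qquad \Big|\iint(w-z)\xi\Big|=\Big|\iint(U-Z)\Delta\xi\Big|\lesssim\varepsilon\|\xi\|_{C^2}. \tag{4.4}
$$
This is a two-sided form of partial balayage, cf. [9]. The function $w$ may jump in space, but it has the required regularity in time.

**LEMMA 4.4.** *We have $\partial_tw=\operatorname{div}J$ with $J:=\nabla\partial_tU$ and $\|J\|_{L^2}\lesssim1$.*

*Proof.* Let $\sigma:=(U-Z)/(\varepsilon(1+P))\in[-1,1]$, and indicate evaluation at two times by the indices $1,2$. The sign conditions on $w$ give $(w_1-w_2)(\sigma_1-\sigma_2)\ge0$. Moreover,
$$
\varepsilon(1+P_1)(\sigma_1-\sigma_2)=(U_1-U_2)-(Z_1-Z_2)-\varepsilon\sigma_2(P_1-P_2).
$$
Multiplying by $w_1-w_2$ and integrating by parts, we find
$$
\|\nabla(U_1-U_2)\|_{L^2}\le\|\nabla(Z_1-Z_2)\|_{L^2}+\|\nabla(\varepsilon\sigma_2(P_1-P_2))\|_{L^2}.
$$
Since $|\Delta(U-Z)|\le|z|$ and $H^2\hookrightarrow W^{1,4}$, the function $\varepsilon\nabla\sigma_2$ is bounded in $L^4$. As $H^1\hookrightarrow L^4$, the last term is $\lesssim\|\nabla(P_1-P_2)\|_{L^2}$. The claim follows because $\|\nabla\partial_tZ\|_{L^2}+\|\nabla\partial_tP\|_{L^2}\lesssim1$. $\square$

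We collect the relevant quantities in the function
$$
G:=|z|+e+|\nabla z|+|\nabla e|+|\nabla\partial_tZ|+|\nabla\partial_tP|+|J|,
$$
extended by zero outside $\mathbb R\times D$. It satisfies $\|G\|_{L^2}\lesssim1$.

We now examine $\Lambda_+$; the set $\Lambda_-$ is treated by replacing $z$ with $-z$. Write
$$
f:=f_+,\qquad a:=\psi_+-U\in[0,4\varepsilon],\qquad q:=\tfrac74,\qquad\gamma:=\tfrac1{512d}.
$$
For $X=(t_0,x_0)\in\Lambda_+$ with $f(X)>0$, let $m=m(X,\ell):=\langle f\rangle_{Q_\ell(X)}$. Consider the flatness and nondegeneracy conditions
$$
\ell\,\langle G^q\rangle_{Q_\ell(X)}^{1/q}\le\beta m, \tag{F}
$$
$$
\max_{\overline{B_{\ell/4}(x_0)}}a(t_0,\cdot)\ge\gamma m\ell^2. \tag{N}
$$
The number $\beta\in(0,1/4)$ will be small, depending only on $d$. Since $G\ge|f|$, condition (F) implies $m>0$ and $\ell\le\beta$. In Lemmas 4.5 and 4.7, the constants $C$ depend only on $d$, and not on $\beta$.

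**LEMMA 4.5.** *There is $c_1=c_1(d)\in(0,1/8]$ such that, for small $\beta$, conditions (F) and (N) imply the following.*

(i) *For $|t-t_0|<\ell^2$, we have $w(t)\ge0$ in $B_{\ell/2}(x_0)$ and $\int_{B_{\ell/2}(x_0)}w(t)\le Cm\ell^d$.*

(ii) *There is $x_1\in\overline{B_{\ell/2}(x_0)}$ such that $a(t_0,x_1)\ge8\gamma m\ell^2$ and $a>0$ in $(t_0-\ell^2,t_0+\ell^2)\times B_{2c_1\ell}(x_1)$.*

*Proof.* Rescale parabolically and divide the potentials by $m\ell^2$, so that $X=0$ and $\ell=m=1$. Put $F:=f-1$ and $g:=\nabla\partial_t\psi_+$, so that $\partial_tF=\operatorname{div}g$. By (F), (2.1), and $W^{1,q}\hookrightarrow L^4$,
$$
\|F\|_{L^q(-1,1;L^4(B_1))}+\|g\|_{L^q(Q_1)}+\|\nabla\partial_ta\|_{L^q(Q_1)}\le C\beta .
$$

*Step 1. For every $|t|<1$, there is a continuous $\omega$ with $\Delta\omega=F(t)$ and $|\omega|\le C\beta$ in $B_{15/16}$.*

Let $\kappa\in C_c^\infty(B_1)$, $\kappa_r:=r^{-d}\kappa(\cdot/r)$, $r\le1/16$, and $x\in B_{15/16}$. Choose an interval $I\subset(-1,1)$ of length $r^2$ that contains $t$. The equation for $F$ and Hölder's inequality give
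$$
|\kappa_r*F(t)(x)|\le C_\kappa\big\langle|F|+r|g|\big\rangle_{I\times B_r(x)}\le C_\kappa\beta\big(r^{-\frac2q-\frac d4}+r^{1-\frac{d+2}q}\big)\le C_\kappa\beta r^{-19/10}. \tag{4.5}
$$
The last inequality uses $d\le3$. If $\theta\in C_c^\infty(B_1)$ is a radial mollifier, then $\theta_{1/2}-\theta=\Delta\kappa$ for some $\kappa\in C_c^\infty(B_1)$. Thus
$$
F(t)=\theta_{1/16}*F(t)+\Delta\sum_{r=2^{-j},\ j\ge4}r^2\,\kappa_r*F(t).
$$
By (4.5), the series converges uniformly and is bounded by $C\beta$. The first term is bounded by $C\beta$ as well, and so is its Newtonian potential on $B_{15/16}$.

*Step 2. The set $\Lambda_-$ does not meet $(-1,1)\times B_{7/8}$.*

The gap $b:=\psi_+-\psi_-$ is superharmonic and satisfies $b\geq a$ and $\sup b\le2\inf b$. Hence $b\ge\gamma/2$ by (N). Suppose that $a=b$ at $(t,\bar x)$ with $\bar x\in B_{7/8}$. The function
$$
k:=b(t)-a(t)+\omega+|\cdot-\bar x|^2/(2d)
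$$
satisfies $\Delta k=\Delta b+w\le0$ in $\{a(t)>0\}\cap B_{1/20}(\bar x)$. On the boundary of this set, $k\ge\min(\gamma/2,1/(800d))-C\beta$. But $k(\bar x)\le C\beta$, which contradicts the minimum principle for small $\beta$.

*Step 3. Comparison with a model problem.*

By Step 2, $w\ge0$ in $B_{7/8}$, and $\Delta(a(t)-\omega)\le1$ there, with equality where $a(t)>0$. Let $\alpha(t)\ge0$ solve $\Delta\alpha=\mathbb 1_{\{\alpha>0\}}$ in $B_{7/8}$ with boundary values $a(t)$. The function $a-\omega-\alpha$ is subharmonic where it exceeds $\sup|\omega|$, and superharmonic where it is below $-\sup|\omega|$. Therefore
$$
|a-\alpha|\le C\beta .
$$
For a cutoff $0\le\chi\in C_c^\infty(B_{7/8})$ equal to one on $B_{1/2}$, we get
$$
\int\chi w(t)=\int\chi(1-\Delta\alpha)+\int(\omega-a+\alpha)\Delta\chi\le C.
$$
This proves (i).

By (N), $\alpha(0,\cdot)$ is positive somewhere in $\overline{B_{1/4}}$. Thus (2.3) provides $x_1\in\overline{B_{1/2}}$ with $\alpha(0,x_1)\ge1/(32d)=16\gamma$. In particular, $a(0,x_1)\ge8\gamma$. Since $\alpha(0,0)\le C\beta\leq1$ and $|\Delta\alpha|\le1$, Harnack's inequality and interior estimates give $|\nabla\alpha(0,\cdot)|\le C$ in $B_{3/4}$. Hence $\alpha(0,\cdot)\ge8\gamma$ in $B_{2c_1}(x_1)$ for a suitable $c_1(d)$.

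Finally, let $h:=\alpha(t)-\alpha(0)$. Then $|\Delta h|\le1$, and the bound on $\nabla\partial_ta$ gives $\|h-\bar h\|_{L^1(B_{7/8})}\le C\beta$ for some constant $\bar h$. The mean value inequality yields $|h-\bar h|\le C(\beta r^{-d}+r^2)$ in $B_{3/4}$ for $r\le1/8$. Taking $r=\beta^{1/5}$ and using $h(0)\ge-\alpha(0,0)\ge-C\beta$, we obtain $h\ge-C\beta^{2/5}$ in $B_{3/4}$. So $a(t)\ge8\gamma-C\beta^{2/5}>0$ in $B_{2c_1}(x_1)$. $\square$

In the situation of Lemma 4.5, we fix one such $x_1$ and call
$$
R(X,\ell):=(t_0-\ell^2/2,\,t_0+\ell^2/2)\times B_{c_1\ell}(x_1)
$$
the *reservoir* of $Q_\ell(X)$. In the parabolic metric,
$$
c_1\ell\le\operatorname{dist}(Y,\Lambda_+)\le\ell\qquad\forall Y\in R(X,\ell). \tag{4.6}
$$

A reservoir may still contain small regions where $f$ is small or negative. The next lemma lets us avoid them. Its proof uses the interpolation between $L^1$- and $L^\infty$-estimates familiar from [5]. Let $\mathbb T$ be a flat torus.

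**LEMMA 4.6.** *There is a map $\Theta$ on $\{v\in L^2(\mathbb T)\mid v\le1\}$ that commutes with translations, is Lipschitz in both $L^2(\mathbb T)$ and $H^{-1}(\mathbb T)$, and satisfies $0\le\Theta(v)\le\frac12(v^+)^2$ and $\Theta(1)=\frac12$.*

*Proof.* Equip $H^{-1}(\mathbb T)$ with the norm induced by $1-\Delta$, and let $\Pi$ be the metric projection onto its non-negative cone. For $v\in L^2$, we have $\Pi v=v+(1-\Delta)p$, where $p\in H^2$ solves the obstacle problem $p\ge0$, $\Pi v\ge0$, $p\,\Pi v=0$. Hence $\Pi v=v\mathbb 1_{\{p=0\}}\le v^+$.

If $v_1\le v_2$, then $p_1\ge p_2$ by comparison. It follows that $\Pi v_1\le\Pi v_2$ and $\int(\Pi v_2-\Pi v_1)\le\int(v_2-v_1)$. For arbitrary $v_1,v_2$, applying this to $v_2$ and $\max(v_1,v_2)$ gives
$$
\int(\Pi v_1-\Pi v_2)^+\le\int(v_1-v_2)^+. \tag{4.7}
$$

Define $\Theta(v):=\int_0^1\Pi(v-s)\,ds$. All assertions except the $L^2$-estimate are now immediate. For $0<c\le1$ and $v_2\leq1$, we have $\int_0^1\Pi(v_2+c-s)\,ds\le\Theta(v_2)+2c$. So (4.7) implies
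$$
\int\big(\Theta(v_1)-\Theta(v_2)-2c\big)^+\le\int(v_1-v_2-c)^+ .
$$
For $c>1$, the left-hand side is zero. Integrating over $c>0$ and exchanging $v_1$ and $v_2$ gives $\|\Theta(v_1)-\Theta(v_2)\|_{L^2}^2\le2\|v_1-v_2\|_{L^2}^2$. $\square$

**LEMMA 4.7.** *Let $\beta$ be small. Suppose that (F) and (N) hold, and that $R=R(X,\ell)$ satisfies*
$$
\iint_RG^2\le\beta^2m^2\ell^d. \tag{E}
$$
*Then there are a function $\zeta$ and a vector field $\Xi$ on $R$, extended by zero in space, such that*
$$
\begin{gathered}
0\le\zeta\le C\,\mathbb 1_{\{f\ge m/2\}},\qquad\int\zeta(t)\,dx=\ell^d\quad\text{for }|t-t_0|<\ell^2/2,\\
\partial_t\zeta=\operatorname{div}\Xi,\qquad\iint_R|\nabla\zeta|^2+|\Xi|^2\le C\ell^d .
\end{gathered}\tag{4.8}
$$

*Proof.* Rescale as before, write $R=I\times B$, and embed $B_1$ in a torus of side length $4$. Choose non-negative $\chi,\chi_1\in C_c^\infty(B)$ with $\int\chi_1=1$ and $\chi=1$ on $\operatorname{supp}\chi_1$.

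Condition (F) gives $|\langle f\rangle_R-1|\le C\beta$. By (E) and (2.1), the function $\chi(f-1)$ therefore has norm at most $C\beta$ in $\widetilde W:=L^2(I;H^1(\mathbb T))\cap H^1(I;H^{-1}(\mathbb T))$. Lemma 2.4 provides $e_1\ge2\chi|f-1|$ with $\|e_1\|_{\widetilde W}\le C\beta$.

Put $\zeta_0:=\Theta(1-e_1)$. Applying Lemma 4.6 to difference quotients in $x$ and in $t$ shows that $\|\zeta_0-\frac12\|_{\widetilde W}\le C\beta$. Moreover, $\zeta_0$ vanishes where $\chi=1$ and $f\le\frac12$. The function $\mu(t):=\int\chi_1\zeta_0(t)$ is bounded in $H^1(I)$, and $\mu\ge\frac14$ for small $\beta$.

Thus $\zeta:=\chi_1\zeta_0/\mu$ is bounded in $\widetilde W$ and satisfies the first line of (4.8). Since its integral is constant in time,
$$
|\langle\partial_t\zeta,\xi\rangle|=|\langle\partial_t\zeta,\chi(\xi-\langle\xi\rangle_B)\rangle|\le C\|\partial_t\zeta\|_{H^{-1}(\mathbb T)}\|\nabla\xi\|_{L^2(B)}.
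$$
The Riesz representation theorem yields $\Xi$. $\square$

We now fix $\beta$ so that the preceding lemmas apply. By (2.1), we may also arrange that
$$
\text{(F) at scale }2\ell\quad\Longrightarrow\quad\tfrac12m(X,2\ell)\le m(X,\ell)\le2m(X,2\ell). \tag{4.9}
$$

For $\eta>0$, let $\Sigma_\pm$ be the set of all $(t,x)$ such that $f_\pm(t,x)\ge\eta$ and $x$ lies on the boundary of the time slice $\Lambda_\pm(t)$. These sets contain all spatial jumps of $w$ of height at least $\eta$.

**LEMMA 4.8.** *There are finitely many points $X_i=(t_i,x_i)\in\Sigma_{s_i}$, $s_i\in\{+,-\}$, and radii $\ell_i\le\beta$ whose ratios are powers of two, with the following properties. Put $Q_i:=Q_{\ell_i}(X_i)$ and $m_i:=\langle f_{s_i}\rangle_{Q_i}$.*

(i) *The cylinders $Q_{\ell_i/20}(X_i)$ are disjoint, and the cylinders $Q_{\ell_i/4}(X_i)$ cover $\Sigma_+\cup\Sigma_-$.*

(ii) *We have $0<m_i\ell_i^2\le C\varepsilon$. For $|t-t_i|<\ell_i^2$, the function $s_iw(t)$ is non-negative on $B_{\ell_i/2}(x_i)$, with integral at most $Cm_i\ell_i^d$.*

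(iii) *There are sets $R_i=(t_i-\ell_i^2/2,t_i+\ell_i^2/2)\times B_i'\subset Q_i$, with balls $B_i'$ of radius $c_1\ell_i$, and pairs $\zeta_i,\Xi_i$ on $R_i$ that satisfy (4.8) for $f_{s_i},m_i,\ell_i$.*

(iv) *$\sum_i\mathbb 1_{R_i}\le C$ and $\sum_im_i^2\ell_i^d\le C\|G\|_{L^2}^2$.*

*The constants depend only on $d$.*

*Proof.* Choose $\ell_0\le\beta$ so small that $f_\pm$ oscillate by at most $\eta/4$ on every cylinder of radius $\ell_0$. Let $X\in\Sigma_+$; the other sign is symmetric. On $Q_{\ell_0}(X)$, we have $m/2\le f\le2m$. By (4.4), we also have $0\le w\le f$ there, and $\Delta a=f$ where $a>0$. Hence (2.3) gives (N) at scale $\ell_0$.

If (N) holds at scale $\ell$ and (F) holds at scales $\ell$ and $2\ell$, then (N) holds at scale $2\ell$, by Lemma 4.5(ii) and (4.9). We can therefore run through the scales $\ell_0,2\ell_0,\dots$ and stop at the first scale $\ell^*(X)$ at which either (F) fails, or (F) holds and (E) fails. The process stops because (F) implies $\ell\le\beta$.

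Set $\ell(X):=\max(\ell_0,\ell^*(X)/2)$. Vitali's covering lemma, applied to the cylinders $Q_{\ell(X)/20}(X)$, gives (i). The selected family is finite because the radii are bounded below.

If $\ell_i>\ell_0$, then (ii) and (iii) follow from (N), the bound $a\le4\varepsilon$, and Lemmas 4.5 and 4.7. If $\ell_i=\ell_0$, then (ii) follows from the first paragraph. In this case, we take $B_i':=B_{c_1\ell_0}(x_i)$ and a time-independent bump function $\zeta_i$.

By the disjointness in (i), a point lies in only boundedly many cylinders $Q_{2\ell_i}(X_i)$ of any given radius. By (4.6), the reservoirs of one sign that contain a given point have comparable radii. So the sets $R_i$ have bounded overlap. The same is true of the sets $R(X_i,\ell_i^*)$, $\ell_i^*:=\ell^*(X_i)$, for those $i$ for which (F) holds at scale $\ell_i^*$.

For the latter indices, the failure of (E) and (4.9) give
$$
m_i^2\ell_i^d\le C\iint_{R(X_i,\ell_i^*)}G^2 .
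$$
For the remaining indices, the failure of (F) and (2.1) give $m_i\le C\ell_i\langle G^q\rangle^{1/q}_{Q_{\ell_i^*}(X_i)}$, and hence
$$
m_i^2\ell_i^d\le C\iint_{Q_{\ell_i/20}(X_i)}M(G^q)^{2/q}.
$$
We sum over $i$ and use that $M$ is bounded on $L^{2/q}$. $\square$

*Proof of Proposition 4.3.* Order the cylinders by decreasing radius. Choose cutoffs $0\le\chi_i\le1$, supported in $Q_{\ell_i/2}(X_i)$ and equal to one on $Q_{\ell_i/4}(X_i)$, with $\ell_i|\nabla\chi_i|+\ell_i^2|\partial_t\chi_i|\le C$. Put
$$
\rho_i:=\chi_i\prod_{j<i}(1-\chi_j),\qquad\rho:=\sum_i\rho_i=1-\prod_i(1-\chi_i).
$$
Only boundedly many cylinders of each radius contain a given point. Summing geometric series, we obtain
$$
\ell_i|\nabla\rho_i|+\ell_i^2|\partial_t\rho_i|\le C,\qquad|\nabla\rho|\le C\max_i\ell_i^{-1}\mathbb 1_{\operatorname{supp}\chi_i}. \tag{4.10}
$$
We move the mass of $\rho_iw$ into the $i$-th reservoir:
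$$
c_i(t):=\ell_i^{-d}\int\rho_iw\,dx,\qquad v^\eta:=(1-\rho)w+\sum_ic_i\zeta_i .
$$
The function $c_i$ is supported in $\{|t-t_i|\le\ell_i^2/4\}$, and $0\le s_ic_i\le Cm_i$. By (4.4), (4.8), and the bounded overlap of the $R_i$, the function $v^\eta$ satisfies (4.2).

Define $\widehat G:=MG+\max_i(m_i/\ell_i)\mathbb 1_{Q_i}$. Lemma 4.8 and (2.2) imply
$$
\|\widehat G\|_{L^2}\lesssim1,\qquad|w|\le|f_{s_i}|\le C\ell_i\widehat G\quad\text{on }\operatorname{supp}\chi_i. \tag{4.11}
$$

*The spatial gradient.* Let $w_\eta:=(f_+-\eta)^+\mathbb 1_{\Lambda_+}-(f_--\eta)^+\mathbb 1_{\Lambda_-}$ and
$$
\tilde v^\eta:=(1-\rho)w_\eta+\sum_ic_i\zeta_i .
$$
Then $|\tilde v^\eta-v^\eta|\le\eta$. The function $w_\eta$ is locally Lipschitz in $x$ outside $\Sigma_+\cup\Sigma_-$, and $\rho=1$ near this set. By (4.10) and (4.11), $|\nabla((1-\rho)w_\eta)|\le C\widehat G$. Bounded overlap gives $\|\sum_ic_i\nabla\zeta_i\|_{L^2}^2\le C\sum_im_i^2\ell_i^d$. Hence $\|\nabla\tilde v^\eta\|_{L^2}\lesssim1$.

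*The time derivative.* We have $\partial_t(\rho_iw)=\operatorname{div}(\rho_iJ)+h_i$, where
$$
h_i:=w\,\partial_t\rho_i-J\cdot\nabla\rho_i,\qquad|h_i|\le C\ell_i^{-1}\widehat G\,\mathbb 1_{\operatorname{supp}\chi_i}.
$$
In particular, $c_i'=\ell_i^{-d}\int h_i\,dx$, and
$$
\partial_tv^\eta=\operatorname{div}\Big((1-\rho)J+\sum_ic_i\Xi_i\Big)-\sum_ik_i,\qquad k_i:=h_i-c_i'\zeta_i .
$$
The vector field in parentheses is bounded in $L^2$, by Lemmas 4.4 and 4.8.

For fixed $t$, the function $k_i(t)$ is supported in $B_i:=B_{\ell_i}(x_i)$, has integral zero, and satisfies $\|k_i(t)\|_{L^q}\le C\ell_i^{-1}\|\widehat G(t)\|_{L^q(B_i)}$. The conjugate exponent of $q$ is $7/3<4$. For $\xi\in H^1(\mathbb R^d)$, the Sobolev–Poincaré inequality thus gives
$$
\Big|\int k_i(t)\xi\Big|\le C|B_i|\,\langle\widehat G(t)^q\rangle_{B_i}^{1/q}\langle|\nabla\xi|^q\rangle_{B_i}^{1/q}\le C\int_{B_i'}M_x(\widehat G(t)^q)^{1/q}\,M_x(|\nabla\xi|^q)^{1/q}.
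$$
If $k_i(t)\ne0$, then $\{t\}\times B_i'\subset R_i$, so the balls $B_i'$ that occur have bounded overlap. Summation yields $\|\sum_ik_i(t)\|_{H^{-1}}\le C\|\widehat G(t)\|_{L^2}$. Hence $\|\partial_tv^\eta\|_{L^2(H^{-1})}\lesssim1$.

*The weak error.* Each function $\rho_iw-c_i\zeta_i$ has spatial integral zero. Since $m_i\ell_i=(m_i\ell_i^2)^{2/3}(m_i/\ell_i)^{1/3}$, Lemma 4.8 gives
$$
\Big|\iint(w-v^\eta)\xi\Big|\lesssim\|\nabla\xi\|_{L^\infty}\sum_im_i\ell_i|Q_i|\lesssim\varepsilon^{2/3}\|\nabla\xi\|_{L^\infty}\sum_i\Big(1+\frac{m_i^2}{\ell_i^2}\Big)|Q_i|\lesssim\varepsilon^{2/3}\|\nabla\xi\|_{L^\infty}.
$$

All these bounds are independent of $\eta$. Along a sequence $\eta\searrow0$, the functions $v^\eta$ and $\tilde v^\eta$ have a common weak $L^2$-limit $v$. It satisfies (4.2) and, by (4.4), also (4.3). $\square$

*Proof of Theorem 4.1.* Cover $\overline\Omega$ by finitely many charts $\Psi_j$ as in Assumption 2.1, allowing $k=0$ in the interior. Let $\{\phi_j\}$ be a subordinate smooth partition of unity, and let $0\le\tilde\phi_j\le1$ be cutoffs in the charts that equal one on $\operatorname{supp}\phi_j$.

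For $v\in W$, define $E_jv$ as follows. Reflect $(\tilde\phi_jv)\circ\Psi_j^{-1}$ oddly across the Dirichlet faces and evenly across the other faces. Then reflect evenly at $t=0$ and $t=T$, and multiply by a time cutoff equal to one on $[0,T]$. Let $S_j$ be the $L^2$-orthogonal projection onto the functions with these spatial symmetries, and put $F_j\xi:=\tilde\phi_j\,(S_j\xi)\circ\Psi_j$ on $(0,T)\times\Omega$.

The spatial parts of $E_j$ and $F_j$ are bounded between $V$ and $H^1(\mathbb R^d)$. Because the Jacobian is constant, they are $L^2$-adjoint up to a constant factor. Hence $E_j:W\to\mathbb W$ and $F_j:\mathbb W\to W$ are bounded. Moreover, $F_jE_j(\phi_jz)=\phi_jz$.

Apply Proposition 4.3 to $E_j(\phi_jz)$ and to a compactly supported majorant of $|E_je|$ obtained from Lemma 2.4. Call the resulting functions $v_{j,\varepsilon}$. Then $F_jv_{j,\varepsilon}\preceq C_d\phi_jz$, and $F_jv_{j,\varepsilon}=0$ on $\{|z|\le\varepsilon e\}$. Since $\sum_jF_jv_{j,\varepsilon}\rightharpoonup z$, Mazur's lemma gives
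$$
z/C_d\in\operatorname{cl}_W\mathcal S(z,e).
$$

In particular, there is $v_1\in\mathcal S(z,e)$ with $\|z-v_1\|_W\le(1-\frac1{2C_d})\|z\|_W$. We have $z-v_1\preceq z$ and $v_1+\mathcal S(z-v_1,e)\subset\mathcal S(z,e)$. Repeating the argument with $z-v_1$ and iterating, we obtain elements of $\mathcal S(z,e)$ that converge geometrically to $z$. $\square$

## 5. Polyhedricity and Its Consequences.

**THEOREM 5.1** (Polyhedricity). *Let Assumption 2.1 hold, and let $\mathcal K\subset W$ be a set with pointwise bounds. Then (P) holds for all $y\in\mathcal K$, all $n\in\mathbb N$, and all $\nu_1,\dots,\nu_n\in W^*$.*

*Proof.* Only the inclusion "$\subset$" needs proof. Write $\nu:=(\nu_1,\dots,\nu_n)$, and let $z\in T^{tan}_{\mathcal K}(y)$ satisfy $\nu z=0$. Choose $z_k\in T^{rad}_{\mathcal K}(y)$ and $e$ as in Remark 4.2(ii), and consider the convex cone $\mathcal F:=\mathbb R^+\mathcal S(z,e)$.

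By (4.1), every $v\in\mathcal F$ satisfies $v\preceq cz_k$ for some $c$ and $k$. For small $\tau>0$, the function $y+\tau v$ then lies between the elements $y$ and $y+\tau cz_k$ of $\mathcal K$. Thus $\mathcal F\subset T^{rad}_{\mathcal K}(y)$.

We claim that $\nu\mathcal F$ is a subspace of $\mathbb R^n$. Let $v\in\mathcal S(z,e)$. Since $\mathcal S(z-v,e)\subset\mathcal S(z,e)$, Theorem 4.1 gives $z-v\in\operatorname{cl}\mathcal F$. Therefore $-\nu v\in\operatorname{cl}(\nu\mathcal F)$, and the closed convex cone $\operatorname{cl}(\nu\mathcal F)$ is a subspace. A dense convex subset of a finite-dimensional space is the whole space, which proves the claim.

By Theorem 4.1, there are $v_k\in\mathcal F$ with $v_k\to z$, so $\nu v_k\to0$. Fix preimages in $\mathcal F$ of a basis of $\nu\mathcal F$ and of the negatives of the basis vectors. Non-negative combinations of these preimages provide $r_k\in\mathcal F$ with $\nu r_k=-\nu v_k$ and $r_k\to0$. Then $v_k+r_k\in T^{rad}_{\mathcal K}(y)\cap\ker\nu$ converges to $z$. $\square$

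We first apply this to the evolution variational inequality
$$
y(0)=y_0,\qquad y(t)\in K,\qquad\langle y'(t)+Ay(t)-u(t),v-y(t)\rangle\ge0\quad\forall v\in K,
$$
under the assumptions of [8, Assumption 2.1]. Let $S:u\mapsto y$ be its solution map, $\varphi:=y'+Ay-u$, and $\mathcal K:=\{v\in W\mid v(t)\in K\text{ a.e.}\}$. By [8, Theorem 4.1], the directional derivative $\delta=S'(u;h)$ exists for all $u,h\in L^2(0,T;L^2(\Omega))$ and satisfies
$$
\int_0^T\langle z'+A\delta-h,z-\delta\rangle\,dt+\tfrac12\|z(0)\|_{L^2}^2\ge0 \tag{5.1}
$$
for all $z\in\operatorname{cl}_W(T^{rad}_{\mathcal K}(y)\cap\varphi^\perp)$. The multiplier $\bar\eta$ in the strong stationarity system of [8, Theorem 5.5(I)] is non-negative on those elements of this closure that vanish at $t=0$. Theorem 5.1 identifies the closure.

**COROLLARY 5.2.** *If $V$ also satisfies Assumption 2.1, then (5.1) holds on the entire critical cone $T^{tan}_{\mathcal K}(y)\cap\varphi^\perp$. In the situation of [8, Theorem 5.5(I)], the multiplier $\bar\eta$ is non-negative on all critical directions $z$ with $z(0)=0$.*

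Mignot's theory now also applies to variational inequalities posed in $W$ itself.

**COROLLARY 5.3.** *Let Assumption 2.1 hold, let $\mathcal K$ be a set with pointwise bounds, and let $\mathcal A:W\to W^*$ be linear, bounded, and coercive. Then the solution map $W^*\ni g\mapsto y\in W$ of*
$$
y\in\mathcal K,\qquad\langle\mathcal Ay-g,v-y\rangle\ge0\quad\forall v\in\mathcal K
$$
*is Hadamard directionally differentiable. Its derivative in direction $h$ is the unique element $\delta$ of $\mathcal C:=T^{tan}_{\mathcal K}(y)\cap(\mathcal Ay-g)^\perp$ with $\langle\mathcal A\delta-h,z-\delta\rangle\ge0$ for all $z\in\mathcal C$.*

*Proof.* By [13, Théorème 2.1], this conclusion holds for every polyhedric subset of a Hilbert space. Apply Theorem 5.1. $\square$

For example, let $A:V\to V^*$ be bounded and coercive, and consider a feasible state-constrained control problem
$$
\min\ \tfrac12\|y-y_d\|_{L^2(L^2)}^2+\tfrac12\|u\|_{L^2(V^*)}^2\quad\text{s.t.}\quad y'+Ay=u,\quad y(0)=y_0,\quad\psi_1\le y\le\psi_2 .
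$$
Eliminating $u$ and adding the constant $\frac12\|y(0)\|_{L^2}^2$ gives a coercive problem in $W$. The optimal state and control thus depend directionally differentiably on $y_d$, in $W\times L^2(0,T;V^*)$, for arbitrary measurable bounds.

We close with two consequences for the space $W$ itself. Let $V=H_0^1(\Omega)$ and $\widehat Q:=[0,T]\times\Omega$. The parabolic capacity of a relatively open set $O\subset\widehat Q$ is $\inf\{\|v\|_W^2\mid v\ge\mathbb 1_O\text{ a.e.}\}$. As in [14], Lemma 2.4 and the density of $C_c^\infty(\widehat Q)$ imply that every $z\in W$ has a quasi-continuous representative. The elliptic counterparts of the following statements can be found in [1, Chapter 9] and [4].

**THEOREM 5.4.** *Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain, $V=H_0^1(\Omega)$, and $z\in W$.*

(I) (Spectral synthesis) *If $E\subset\widehat Q$ is relatively closed and $z=0$ quasi-everywhere on $E$, then $z\in\operatorname{cl}_WC_c^\infty(\widehat Q\setminus E)$.*

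(II) (Brezis–Browder property) *Suppose that $\nu\in W^*$ is represented on $C_c^\infty(\widehat Q)$ by $g\in L^1_{loc}(\widehat Q)$, and that the negative part of $gz$ is integrable. Then $gz\in L^1(\widehat Q)$ and $\langle\nu,z\rangle=\iint gz$.*

*Proof.* Choose $z_k\in C_c^\infty(\widehat Q)$ and $e$ as in Remark 4.2(ii). For each $\varepsilon>0$, we have $|z|\le2|z_k|$ on $\{|z|>\varepsilon e\}$ for some $k$. Up to null sets, this set is therefore relatively compact in $\widehat Q$, and $z$ is bounded on it. The same remains true if $e$ is enlarged.

Ad (I): Choose open sets $O_j$ and functions $p_j\ge\mathbb 1_{O_j}$ with $\|p_j\|_W\le2^{-j}$, such that the restriction of $z$ to $\widehat Q\setminus O_j$ is continuous and vanishes on $E\setminus O_j$. Let $e_0>0$ be the first Dirichlet eigenfunction of $\Omega$, and add $e_0+\sum_jjp_j$ to $e$.

Let $v\in\mathcal S(z,e)$, with associated $\varepsilon$. Since $e\ge j$ on $O_j$, the set $O_j\cap\{|z|>\varepsilon e\}$ is null for large $j$. Hence $v$ vanishes a.e. on $O_j\cup\{|z|<\varepsilon e_0\}$, which is an open neighborhood of $E$. So $v$ has compact support in $\widehat Q\setminus E$. Even reflection in time and mollification show that $v\in\operatorname{cl}_WC_c^\infty(\widehat Q\setminus E)$. Now apply Theorem 4.1.

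Ad (II): Take $v_k\in\mathcal S(z,e)$ with $v_k\to z$ in $W$ and a.e. Each $v_k$ is bounded and compactly supported, so mollification gives $\langle\nu,v_k\rangle=\iint gv_k$. Since $gv_k\preceq gz$, Fatou's lemma shows that $gz$ is integrable. Dominated convergence completes the proof. $\square$

## 6. Concluding Remarks and Open Questions.

In dimensions $d\le3$, the missing lattice structure of $W$ prevents neither polyhedricity nor spectral synthesis. We have not proved these results for $d\ge4$. The restriction enters through several Sobolev embeddings and, most importantly, through (4.5). That estimate turns smallness in an $L^q$-average with $q<2$ into uniform smallness of the potential, which keeps the contact set out of the reservoirs.

We also do not know whether Theorem 4.1 holds for the abstract Gelfand triples of [8], or for energy spaces based on $W^{1,p}$ with $p\ne2$. Finally, polyhedricity does not make the weak linearized inequality (5.1) uniquely solvable, as the example in [8, Section 3] shows.
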